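# HOW MANY SCOOPS DOES A WATERMELON NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The watermelon algorithm of Wang and Xu solves bilevel integer linear programs by removing scoops, which are convex sets that contain no bilevel feasible solution. We determine how many scoops are needed in the worst case to cover all bilevel infeasible integer points of the relaxation, when every convex shape is allowed. Suppose that the lower level has $m$ constraints and that its matrix has full column rank and maximal minors of absolute value at most $\Delta$. Let $L=\log_2\Delta$. One scoop suffices if $\Delta=1$. For $\Delta\ge2$ and $m\ge57$, the worst-case number is $2^{\Theta(m+L\min\{m,L\})}$, so it is already exponential for $\Delta=2$. If $\Delta\to\infty$ and $2L+1\le m=o(L^2)$, it is $\Delta^{(1/2+o(1))\log_2\Delta}$. The upper bounds for $\Delta\ge2$ are attained by an algorithm whose improving direction varies affinely with the lower level slacks. Scoops built from a fixed improving direction or solution can require $(\Delta+1)^{m/2}$ pieces on instances where a single scoop suffices. All bounds count scoops, not branch-and-bound nodes or running time.

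**Key words.** bilevel optimization, bilevel-free set, test set, bounded subdeterminants

**AMS subject classifications.** 90C10, 90C60, 52C07

## 1. Introduction

We study the bilevel integer linear programming (BILP) problem

$$\max_{x,y}\ c^\top x+d_1^\top y \tag{1.1}$$

$$\text{s.t. } A_1x+B_1y\le b_1,\quad x\in\mathbb Z^{n_1}, \tag{1.2}$$

$$y\in\arg\max_{\tilde y}\{d^\top\tilde y: Ax+B\tilde y\le b;\ \tilde y\in\mathbb Z^n\}. \tag{1.3}$$

The upper level data are rational, and the lower level data $A,B,b,d$ are integer. Throughout, $B\in\mathbb Z^{m\times n}$ has rank $n\ge1$. This holds, for example, whenever the lower level includes a bound on each of its variables.

Wang and Xu [20] call the polyhedron defined by the linear constraints of both levels the *watermelon*, and its bilevel infeasible integer points the *seeds*. Their algorithm removes seeds with *scoops*, which are polyhedra that avoid all bilevel feasible solutions. They asked whether one ideal convex scoop can always enclose every seed, and they gave an instance that needs at least two [20, Example 8].

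We ask how many are needed. The answer limits every method that enforces lower level optimality by excluding convex sets, however those sets are designed. Let $\Delta$ bound the absolute values of the $n\times n$ minors of $B$, let $L=\log_2\Delta$, and let $\kappa(m,\Delta)$ be the worst-case number of convex scoops needed to cover all seeds. Our main result, Theorem 7.3, states that $\kappa(m,1)=1$ and that

$$\log_2\kappa(m,\Delta)=\Theta\big(m+L\min\{m,L\}\big)\qquad(\Delta\ge2,\ m\ge57).$$

For $\Delta\to\infty$ and $2L+1\le m=o(L^2)$, it also gives the leading constant: $\log_2\kappa(m,\Delta)=(\frac12+o(1))L^2$.

Thus the ideal scoop exists for unimodular lower levels, and it fails exponentially for bimodular ones, although these can be optimized in strongly polynomial time [2]. On the other hand, the exponent of $\Delta$ stops growing with the dimension once the dimension exceeds $\log_2\Delta$. This is false for the scoops of [20], and we introduce a larger family to achieve it.

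## 2. Literature review

Two kinds of scoops are standard. Xu and Wang [21] used a fixed improving solution of the lower level, and Wang and Xu [20] used a fixed improving direction. Fischetti et al. [12] derived intersection cuts from bilevel-free sets of both kinds. Tahernejad and Ralphs [18] reviewed these cuts, and Battista and Ralphs [5] characterized the closures of cuts from short improving directions. Basu et al. [4] described which sets bilevel programs can represent.

The finiteness proof in [20] rests on Dickson's lemma and gives no explicit bound. The classical norm bounds for test sets [7, 14] show that $(2n\Delta)^{O(n)}$ fixed directions suffice. Sugishita and Carvalho [17] recently used test sets in this way to place the decision version of BILP in $\Sigma_2^p$. We are not aware of an earlier lower bound for arbitrary convex scoops beyond the example in [20].

Related decompositions occur in parametric integer programming. Eisenbrand and Shmonin [11] partitioned the right-hand sides into integer projections of polyhedra. Bach et al. [3] reduced forall-exist statements to covering problems with orthants. Cslovjecsek et al. [8] and Eisenbrand and Rothvoss [10] proved that the feasible right-hand sides are described by one polyhedron on each residue class of a large modulus. These constructions use auxiliary integer variables or congruences. A scoop has neither, since it must be valid at all of its integer points.

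Several of our tools are borrowed. Writing an integer solution as an affine function of the right-hand side, subject to congruences, goes back to Gomory [13]. Describing integrality through a basis and a few additional linear forms is the idea behind the integrality number of Paat et al. [16]. Steepest improving directions were studied by De Loera et al. [9]. Lemma 4.3 adapts the volume argument that Aliev et al. [1] applied to vertices of integer hulls, and Lemma 4.4 refines the rounding argument of Cook et al. [7]. Our lower bounds use pairs of points that no admissible convex set can contain together, in the spirit of invisibility graphs [6] and hiding sets [15].

## 3. Prerequisite

Logarithms are to base 2. We write $B_i$ for the $i$th row of $B$. The integer $\Delta\ge1$ is an upper bound on the absolute values of the $n\times n$ minors of $B$, and $L=\log\Delta$.

The watermelon is $\mathcal W_0=\{(x,y):A_1x+B_1y\le b_1;\ Ax+By\le b\}$. The *slack* of a point is
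$$s(x,y)=b-Ax-By.$$
An *improving direction at* $s$ is a vector $z\in\mathbb Z^n$ with $Bz\le s$ and $d^\top z\ge1$. An integer point of $\mathcal W_0$ is a seed if and only if there is an improving direction at its slack.

A *scoop* is any convex set that contains no bilevel feasible solution. The *scoop number* of an instance is the least number of scoops whose union contains all seeds. We define $\kappa(m,\Delta)$ as the largest scoop number among instances with at most $m$ lower level constraints and with maximal minors bounded by $\Delta$.

A scoop is a *lower level scoop* if it has two further properties. It contains no integer point that satisfies (1.3), and membership in it depends only on $y$ and on those variables $x_j$ that occur in the lower level. The scoops of [20, 21] are of this type. Our upper bounds use only polyhedral lower level scoops, whereas our lower bounds on $\kappa$ allow all scoops.

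The unimodular case is short.

**Lemma 3.1.** *If $\Delta=1$, then one polyhedral lower level scoop contains all seeds.*

*Proof.* Let $\mathcal C$ be the set of points $(x,y)$ for which some real vector $v$ satisfies $Bv\le s(x,y)$ and $d^\top v\ge1$. This is a polyhedron, and it contains every seed. For integer $s$, the pointed polyhedron $\{v:Bv\le s\}$ has integer vertices, so it is the convex hull of its integer points. Hence every integer point of $\mathcal C$ has an improving direction and violates (1.3). ∎

A *basis* is a set $J$ of $n$ row indices such that $B_J$ is nonsingular. We write $\Lambda_J$ for the lattice generated by the rows of $B_J$. For a full rank lattice $\Lambda\subseteq\mathbb Z^n$ of row vectors, let $f_1\mid f_2\mid\dots\mid f_n$ be its invariant factors, put $f_0=1$, and define
$$\delta(\Lambda)=f_1\cdots f_{n-1},\qquad \rho(\Lambda)=|\{i:f_i>1\}|,\qquad \Lambda^+=\Lambda+f_{n-1}\mathbb Z^n .$$
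By the Smith normal form, $\delta(\Lambda)$ is the greatest common divisor of all minors of order $n-1$ of matrices with rows in $\Lambda$. Also, $\rho(\Lambda)$ is the least number of generators of $\mathbb Z^n/\Lambda$, and $\delta(\Lambda)\ge2^{\rho(\Lambda)-1}$. We set
$$r=\max_J\rho(\Lambda_J).$$
Since $2^{\rho(\Lambda_J)}\le|\det B_J|$, we have $r\le\min\{n,L\}$.

**Lemma 3.2.** *We have $\delta(\Lambda^+)=\delta(\Lambda)$. If $\gamma\in\mathbb Z^n\setminus\Lambda^+$, then $\delta(\Lambda+\mathbb Z\gamma)\le\delta(\Lambda)/2$.*

*Proof.* For $n=1$ we have $\Lambda^+=\mathbb Z$, and there is nothing to prove. Let $n\ge2$ and $\delta=\delta(\Lambda)$. After a unimodular change of coordinates, $\Lambda$ is generated by $f_1e_1,\dots,f_ne_n$. Then $\Lambda^+$ is generated by $f_1e_1,\dots,f_{n-1}e_{n-1},f_{n-1}e_n$, which gives the first claim.

If $\gamma\notin\Lambda^+$, then either $f_i\nmid\gamma_i$ for some $i<n$, or $f_{n-1}\nmid\gamma_n$. Consider the rows $f_1e_1,\dots,f_{n-1}e_{n-1}$. In the first case, replace the $i$th row by $\gamma$ and delete column $n$. The determinant is $\gamma_i\delta/f_i$. In the second case, replace the last row by $\gamma$ and delete column $n-1$. The determinant is $\gamma_n\delta/f_{n-1}$. In either case it is not divisible by $\delta$, so $\delta(\Lambda+\mathbb Z\gamma)$ is a proper divisor of $\delta$. ∎

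We also use two classical theorems. By Minkowski's theorem, a bounded, open, origin-symmetric convex set in $\mathbb R^n$ with no nonzero integer point has volume at most $2^n$. By Vaaler's theorem [19], every $n$-dimensional linear subspace of $\mathbb R^m$ meets the cube $(-1,1)^m$ in a set of $n$-dimensional volume at least $2^n$.

## 4. Motivation

The scoops of [20] have the form $\mathcal C(t)=\{(x,y):s(x,y)\ge t\}$, and one improving direction serves all points of a scoop. The following instance shows why this is wasteful.

*Example 1.* The upper level constraints are $0\le x_i,x_i'\le\Delta$ for $i=1,\dots,k$. The lower level is
$$\max_y\{y_0:\ y_i\le x_i;\ \Delta y_0-y_i\le x_i'\ (i=1,\dots,k);\ y\in\mathbb Z^{k+1}\}.$$
The points with $y=0$ and $x_i+x_i'=\Delta$ for all $i$ are seeds. Each has exactly one improving direction, namely $(1,x_1,\dots,x_k)$. These $(\Delta+1)^k$ directions are all different, but they are values of a single affine function of the slack.

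We therefore let the direction slide with the slack. A *pattern* consists of a basis $J$, a subset $J_1\subseteq J$, and integers $\tau_i$ for $i\in J$. It defines an affine map $\Phi:\mathbb R^m\to\mathbb R^n$ through
$$B_i\Phi(s)=s_i-\tau_i\quad(i\in J_1),\qquad B_i\Phi(s)=\tau_i\quad(i\in J\setminus J_1). \tag{4.1}$$

The vector $\Phi(s)$ may be fractional for integer $s$. To exclude this, we fix the values of a few more linear forms. A *record* for $J$ is a finite list $E$ of pairs $(\gamma,\beta)\in\mathbb Z^n\times\mathbb Z$ whose row vectors $\gamma$, together with $\Lambda_J$, generate $\mathbb Z^n$. The corresponding *sliding scoop* is the rational polyhedron
$$\mathcal C(\Phi,E)=\{(x,y):\ B\Phi(s)\le s;\ d^\top\Phi(s)\ge1;\ \gamma\Phi(s)=\beta\ \ \forall(\gamma,\beta)\in E\}, \tag{4.2}$$
where $s$ stands for $s(x,y)$.

**Lemma 4.1.** *Every sliding scoop is a lower level scoop.*

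*Proof.* Membership depends only on the slack. Let $(x,y)$ be an integer point of (4.2), and let $v=\Phi(s(x,y))$. The numbers $B_iv$ for $i\in J$ and $\gamma v$ for $(\gamma,\beta)\in E$ are integers. These linear forms generate $\mathbb Z^n$, so $v$ is an integer vector. It is therefore an improving direction, and $(x,y)$ violates (1.3). ∎

It remains to enclose any given seed while drawing on few patterns and few records. The next three subsections choose the direction, the pattern, and the record.

### 4.1. The direction

Write $v\sqsubseteq z$ if $B_iv$ lies in the closed interval between $0$ and $B_iz$ for every $i$. A nonzero $z\in\mathbb Z^n$ is *indecomposable* if the only integer vectors $v\sqsubseteq z$ are $0$ and $z$. These vectors correspond to the Graver basis of the lattice $B\mathbb Z^n$, and by Dickson's lemma there are finitely many of them.

Let $s\ge0$ be the slack of a seed. Among the improving directions at $s$, choose those that maximize
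$$\sigma(z)=d^\top z/\|Bz\|_1 .$$
Among these choose the ones with least $\|Bz\|_1$, and then take the lexicographically smallest. We call the result the *steepest direction* at $s$.

**Lemma 4.2.** *The steepest direction $z$ exists and is indecomposable. Moreover, define the positive integers*
$$w_i=\min\big\{s_i-B_iz+1,\ \max\{|B_iz|,1\}\big\},\qquad i=1,\dots,m. \tag{4.3}$$
*Then no nonzero $v\in\mathbb Z^n$ satisfies $|B_iv|<w_i$ for all $i$.*

*Proof.* Suppose that an improving direction $u$ is decomposable. Then $u=u'+u''$ for nonzero integer vectors $u',u''\sqsubseteq u$. Since $s\ge0$, we have $Bu'\le s$ and $Bu''\le s$. Since $\|Bu\|_1=\|Bu'\|_1+\|Bu''\|_1$, the number $\sigma(u)$ is a weighted average of $\sigma(u')$ and $\sigma(u'')$. Thus one summand is an improving direction with no smaller ratio and with smaller norm. Repeating this step leads to an indecomposable direction. Hence the maximum ratio is attained, and the steepest direction $z$ is indecomposable.

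Now suppose that $v\ne0$ is an integer vector with $|B_iv|<w_i$ for all $i$. Then $B(z\pm v)\le s$, and both vectors $B(z\pm v)$ have the same signs and zeros as $Bz$. In particular they are nonzero, and
$$\|B(z+v)\|_1+\|B(z-v)\|_1=2\|Bz\|_1. \tag{4.4}$$
Put $h(u)=d^\top u-\sigma(z)\|Bu\|_1$. The maximality of $\sigma(z)$ gives $h(z\pm v)\le0$, while (4.4) gives $h(z+v)+h(z-v)=0$. Both values are therefore zero, so $z+v$ and $z-v$ are improving directions of maximum ratio. By (4.4) and the minimality of $\|Bz\|_1$, they also have the same norm as $z$. One of them is lexicographically smaller than $z$, a contradiction. ∎

### 4.2. The pattern

The next lemma finds a basis whose rows are, on the whole, nearly tight or nearly zero at the steepest direction.

**Lemma 4.3.** *For the numbers (4.3), there is a basis $J$ such that*
$$\prod_{i\in J}w_i\le\binom mn^{1/2}\Delta. \tag{4.5}$$

*Proof.* Let $M$ be the matrix with rows $B_i/w_i$, and let $P=\{v:\|Mv\|_\infty<1\}$. The map $M$ sends $P$ onto an $n$-dimensional central section of $(-1,1)^m$ and multiplies volumes by $\det(M^\top M)^{1/2}$. Vaaler's theorem gives $\operatorname{vol}P\ge2^n\det(M^\top M)^{-1/2}$. Lemma 4.2 and Minkowski's theorem give $\operatorname{vol}P\le2^n$. By the Cauchy–Binet formula,
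$$1\le\det(M^\top M)=\sum_{|J|=n}\frac{(\det B_J)^2}{\prod_{i\in J}w_i^2}.$$
Some term is at least $1/\binom mn$, and its index set is the required basis. ∎

Given such a basis, we define a pattern by
$$J_1=\{i\in J:w_i=s_i-B_iz+1\},\qquad \tau_i=\begin{cases}w_i-1,&i\in J_1,\\ B_iz,&i\in J\setminus J_1.\end{cases} \tag{4.6}$$
Its map satisfies $\Phi(s)=z$. For $i\in J\setminus J_1$, formula (4.3) shows that $\tau_i\in\{0,w_i,-w_i\}$.

### 4.3. The record

For each basis $J$ and each lattice $\Lambda$ with $\Lambda_J\subseteq\Lambda\subseteq\mathbb Z^n$, fix a set $\Gamma(J,\Lambda)$ of $\rho(\Lambda)$ vectors that generate $\mathbb Z^n$ modulo $\Lambda$. After reduction modulo $\Lambda_J$, we may assume that each has the form $\sum_{i\in J}\theta_iB_i$ with $|\theta_i|\le1/2$. Then
$$|\gamma z|\le\tfrac n2\|Bz\|_\infty\qquad\text{for all }\gamma\in\Gamma(J,\Lambda). \tag{4.7}$$

The simplest record is the following.

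**Rule I.** Record the pairs $(\gamma,\gamma z)$ for $\gamma\in\Gamma(J,\Lambda_J)$.

This rule may record up to $L$ numbers, each of size about $\Delta$. The next lemma allows a saving. When many equations are still missing, $\delta(\Lambda)$ is large, and then some useful linear form is small at $z$.

**Lemma 4.4.** *Let $z$ be indecomposable, let $\Lambda_J\subseteq\Lambda\subseteq\mathbb Z^n$ for some basis $J$, and put $R=2n\Delta/\delta(\Lambda)$. Then either some row $B_i\notin\Lambda^+$ has $|B_iz|<R$, or $\|Bz\|_\infty<R$.*

*Proof.* Let $S=\{i:B_i\in\Lambda^+\}$, and suppose that $|B_iz|\ge R$ for all $i\notin S$. Consider the cone of real vectors $v$ such that, for every $i\in S$, the number $B_iv$ is zero or has the sign of $B_iz$. This cone contains $z$, and it is pointed because $J\subseteq S$.

Each extreme ray lies in the kernel of $n-1$ independent rows from $S$, so it is spanned by their cofactor vector or its negative. By Lemma 3.2, the entries of this vector are divisible by $\delta(\Lambda)$. Its product with any row of $B$ is zero or an $n\times n$ minor of $B$, up to sign. After division by $\delta(\Lambda)$, we obtain an integer generator $u$ of the ray with $\|Bu\|_\infty\le\Delta/\delta(\Lambda)$.

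By Carathéodory's theorem, $z=\sum_l\lambda_lu_l$ for at most $n$ such generators and coefficients $\lambda_l\ge0$. The integer vector $v=\sum_l\lfloor\lambda_l/2\rfloor u_l$ satisfies
$$\|B(v-z/2)\|_\infty<R/2. \tag{4.8}$$
For $i\in S$, the number $B_iv$ lies between $0$ and $B_iz/2$. For $i\notin S$, it lies between $0$ and $B_iz$, by (4.8) and our supposition. Thus $v\sqsubseteq z$, so $v=0$ or $v=z$. In both cases (4.8) says that $\|Bz\|_\infty<R$. ∎

Taking $\Lambda=\mathbb Z^n$ recovers a classical estimate, up to a constant:
$$\|Bz\|_\infty<2n\Delta\qquad\text{for every indecomposable }z. \tag{4.9}$$
Other choices of $\Lambda$ lead to a second rule.

**Rule II.** Start with $\Lambda=\Lambda_J$. While some row $B_i\notin\Lambda^+$ has $|B_iz|<2n\Delta/\delta(\Lambda)$, record $(B_i,B_iz)$ for one such row and replace $\Lambda$ by $\Lambda+\mathbb ZB_i$. When no such row remains, record $(\gamma,\gamma z)$ for all $\gamma\in\Gamma(J,\Lambda)$.

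By Lemma 3.2, each pass through the loop at least halves $\delta(\Lambda)$, so Rule II stops. Both rules produce a record for $J$.

## 5. The sliding scoop algorithm for BILP

We insert these choices into the main loop of [20, section 4]. One of the two rules is selected in advance and used throughout.

**Step 0 (Initialization).** Let $\mathcal G$ be the set of integer points of $\mathcal W_0$.

**Step 1 (Relaxation).** Maximize (1.1) over $\mathcal G$.

- 1(a) If $\mathcal G$ is empty, return that the BILP is infeasible.
- 1(b) If the maximum is unbounded, go to Step 2.
- 1(c) Otherwise take an optimal point. If it is bilevel feasible, return it. If it is a seed, go to Step 3 with this seed.

**Step 2 (Seed search).** If $\mathcal G$ contains no seed, return that the BILP is unbounded. Otherwise choose a seed in $\mathcal G$ and go to Step 3.

**Step 3 (Pattern).** Find the steepest direction $z$ at the slack of the seed, a basis satisfying (4.5), and the map $\Phi$ of the pattern (4.6).

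**Step 4 (Record).** Construct $E$ by the selected rule.

**Step 5 (Removal).** Replace $\mathcal G$ by $\mathcal G\setminus\mathcal C(\Phi,E)$ and go to Step 1.

Every step is effective. Once the constraints of a scoop are scaled to have integer coefficients, its complement within the integer points is a multiway disjunction. Hence $\mathcal G$ is always the set of integer points of a finite union of rational polyhedra, and Steps 1 and 2 reduce to finitely many integer linear programs. By (4.9), Step 3 is a finite search.

## 6. Proofs of finite termination and correctness

We first count the objects that Steps 3 and 4 can produce.

**Lemma 6.1.** *Let $\Delta\ge2$. Over all seeds, Step 3 produces at most $13^m\Delta^2$ patterns. For a fixed basis, Rule I produces at most $(2n^2\Delta)^r$ records, and Rule II produces at most $(12m^2)^L\,2^{L^2/2}$ records.*

*Proof.* *Patterns.* Let $X$ be the right-hand side of (4.5), and let $\zeta=\sum_{j\ge1}j^{-2}=\pi^2/6$. The number of positive integer vectors $(w_i)_{i\in J}$ with product at most $X$ is at most
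$$\sum_w\Big(X\Big/\prod_{i\in J}w_i\Big)^2=X^2\zeta^n .$$
Given $w_i$, definition (4.6) leaves at most four possibilities for each $i\in J$. The number of patterns is therefore at most
$$\binom mn^2(4\zeta)^n\Delta^2\le\big(1+2\sqrt\zeta\,\big)^{2m}\Delta^2\le13^m\Delta^2 .$$

*Rule I.* By (4.7) and (4.9), each of the at most $r$ recorded values has absolute value less than $n^2\Delta$. This gives the stated bound.

*Rule II.* For integers $0\le a\le L$, define
$$M_a=\prod_{j=0}^a\frac{8m^2\Delta}{2^j},$$
which increases with $a$. Suppose that the current lattice has $\delta=\delta(\Lambda)$, and let $a=\lfloor\log\delta\rfloor$. Note that $\delta\le\delta(\Lambda_J)\le\Delta$. We prove by induction on $a$ that the record can be completed in at most $M_a$ ways.

If the loop stops, then $\|Bz\|_\infty<2n\Delta/\delta$ by Lemma 4.4. By (4.7), each remaining value has at most $2n^2\Delta/\delta+1\le3m^2\Delta/2^a$ possibilities. There are $\rho(\Lambda)\le a+1$ such values. This case contributes at most
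$$(3m^2\Delta/2^a)^{a+1}\le\tfrac38M_a$$
completions.

If the loop continues, then Lemma 3.2 shows that $a\ge1$ and that $a$ decreases. The next pair has at most $m(4n\Delta/\delta+1)\le5m^2\Delta/2^a$ possibilities. By induction, this case contributes at most $(5m^2\Delta/2^a)M_{a-1}=\frac58M_a$ completions. The claim follows.

Initially $\delta(\Lambda_J)\le\Delta/2$, because either $\Lambda_J=\mathbb Z^n$ or its largest invariant factor is at least 2. Thus $k=a+1$ satisfies $k\le L$. Using $kL-k^2/2\le L^2/2$, we obtain
$$\log M_a=k\log(8m^2)+kL-\frac{k(k-1)}2\le L\log(8m^2)+\frac{L^2}2+\frac L2 .$$
Since $8\sqrt2<12$, this proves the last bound. ∎

**Theorem 6.2.** *Let $\Delta\ge2$, and put*
$$K=13^m\Delta^2\min\Big\{(2n^2\Delta)^r,\ (12m^2)^L\,2^{L^2/2}\Big\}. \tag{6.1}$$
*The seeds can be covered by at most $K$ sliding scoops. With the rule that attains the minimum in (6.1), the algorithm terminates after removing at most $K$ scoops.*

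*Proof.* Apply Steps 3 and 4 to any seed, with slack $s$. Since $\Phi(s)=z$ is an improving direction and the recorded values are those of $z$, the resulting scoop contains the seed. By Lemma 6.1, at most $K$ different scoops arise in this way. During a run of the algorithm, the current seed lies outside all scoops removed earlier, so no scoop is produced twice. ∎

**Theorem 6.3.** *The output of the algorithm is correct.*

*Proof.* By Lemma 4.1, the set $\mathcal G$ always contains every bilevel feasible solution. This justifies Steps 1(a) and 1(c). If Step 2 finds no seed, then all points of $\mathcal G$ are bilevel feasible. The objective is unbounded on $\mathcal G$, so the BILP is unbounded. ∎

## 7. Lower bounds for arbitrary scoops

We give two constructions, one for the dependence on $m$ and one for the dependence on $\Delta$. In both, the upper level constraints are only bounds on $x$. The upper level objective is irrelevant.

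### 7.1. Bimodular lower levels

*Example 2.* Let $N\ge2$ be even. The index $h$ ranges over $\{1,\dots,N\}$, and $i,j$ range over $\{1,2,3,4\}$. The upper level variables satisfy $0\le x_{hi}\le2$. The lower level has the integer variables $y=(u,\ell,p,q)$, where $u$ and $\ell$ are scalars. With the abbreviation
$$g=2u-\sum_{h,i}p_{hi},$$
the lower level is
$$\max\ (2N+1)\ell-\sum_{h,i}(g-p_{hi}+q_{hi}) \tag{7.1}$$
$$\text{s.t. }\ \ell\le1,\qquad \ell\le p_{hi}\le g,\qquad q_{hi}\ge0, \tag{7.2}$$
$$p_{hi}-q_{hi}\le2-x_{hi}, \tag{7.3}$$
$$p_{hi}-q_{hj}\le3-x_{hi}-x_{hj}\qquad(i\ne j). \tag{7.4}$$

**Lemma 7.1.** *Example 2 has $28N+1$ lower level constraints, all maximal minors of $B$ lie in $\{0,\pm2\}$, and the scoop number is at least $2^N$.*

*Proof.* The numbers of constraints in (7.2), (7.3), and (7.4) are $12N+1$, $4N$, and $12N$. In the variables $(g,\ell,p,q)$, each row has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. This matrix is totally unimodular, and it has full column rank by (7.2). The substitution for $g$ has determinant 2, which proves the claim about the minors. The integer vectors $y$ correspond exactly to the integer vectors $(g,\ell,p,q)$ for which $g+\sum p_{hi}$ is even.

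For $\alpha\in\{1,2,3,4\}^N$, let $x^\alpha_{hi}=2$ if $i=\alpha_h$, and let $x^\alpha_{hi}=0$ otherwise. At $x^\alpha$, the solution $y=0$ is feasible and has value 0. Now take $\ell=1$ and $g=2$, with $(p_{hi},q_{hi})=(1,1)$ for $i=\alpha_h$ and $(p_{hi},q_{hi})=(2,0)$ otherwise. This satisfies (7.2)–(7.4), has value 1, and makes $g+\sum p_{hi}=2+7N$ even. Hence all $4^N$ points $(x^\alpha,0)$ are seeds.

Let $\alpha$ and $\beta$ have odd Hamming distance $D(\alpha,\beta)$, and consider the integer vector $x=(x^\alpha+x^\beta)/2$. We claim that $(x,0)$ is bilevel feasible. It lies in the watermelon by convexity. Suppose that some lower level solution at $x$ has value at least 1. Every term of the sum in (7.1) is nonnegative, so $\ell=1$ and the sum is at most $2N$.

If $g=1$, then all $p_{hi}$ equal 1, and $g+\sum p_{hi}=1+4N$ is odd. Therefore $g\ge2$. Adding the constraints (7.3) gives
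$$2N\ge\sum_{h,i}(g-p_{hi}+q_{hi})\ge4N(g-2)+2N .$$
Thus $g=2$, and all constraints (7.3) are tight. Whenever $x_{hi}=0$, it follows from $q_{hi}\ge0$ and $p_{hi}\le2$ that $(p_{hi},q_{hi})=(2,0)$. Each block $h$ is now of one of two kinds.

- If $\alpha_h=\beta_h=i$, then (7.4) for any $j\ne i$ gives $p_{hi}\le1$. The entries of $p$ in this block sum to 7.
- If $\alpha_h=i$ and $\beta_h=j\ne i$, then $q_{hi}=p_{hi}-1$ and $q_{hj}=p_{hj}-1$. The constraints (7.4) for $(i,j)$ and $(j,i)$ give $p_{hi}=p_{hj}$. The entries of $p$ in this block have an even sum.

Consequently, $g+\sum p_{hi}\equiv N-D(\alpha,\beta)\equiv1\pmod2$. This contradiction proves the claim.

For any scoop, let $T$ be the set of all $\alpha$ such that the scoop contains $(x^\alpha,0)$. By the claim, all distances within $T$ are even. We finish with the standard bound on all-ones submatrices of a Hadamard matrix. The matrix $H=((-1)^{D(\alpha,\beta)})$ is the $N$th Kronecker power of $2I_4-\mathbf 1\mathbf 1^\top$, whose square is $4I_4$. So $H$ is symmetric with spectral norm $2^N$, and
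$$|T|^2=\mathbf 1_T^\top H\mathbf 1_T\le2^N|T| .$$
Each scoop therefore contains at most $2^N$ of the $4^N$ seeds. ∎

### 7.2. Large subdeterminants

*Example 3.* Let $1\le k\le L$ be an integer, and put $Q=\lfloor\Delta/2^k\rfloor$. Define
$$\mathcal A=\{a\in\mathbb Z_+^k:\ a_1\le Q;\ a_i\le2a_{i-1}\ (i=2,\dots,k)\}.$$
Let $C$ be a most frequent value of $\sum_ia_i$ on $\mathcal A$, and let $\mathcal A_C$ be the set of vectors with this sum. The upper level constraints are $0\le x_i\le\Delta$. The lower level, in the integer variables $y_0,\dots,y_k$, is
$$\max\ \sum_{i=1}^ky_i-(C-1)y_0$$
$$\text{s.t. }\ y_0\le1,\qquad y_1\le Qy_0,\qquad y_i\le2y_{i-1}\ \ (i=2,\dots,k),$$
$$2y_i\le x_i\ \ (i=1,\dots,k).$$

**Lemma 7.2.** *Example 3 has $2k+1$ lower level constraints, and the maximal minors of $B$ are bounded by $\Delta$. The logarithm of its scoop number is at least*
$$(k-1)L-\frac{k^2}2-k\log(3k). \tag{7.5}$$

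*Proof.* The rows $y_0,2y_1,\dots,2y_k$ form a basis. The bipartite graph of the nonzero entries of $B$ is a tree, so every minor has at most one nonzero term in its expansion. That term is bounded by the product of the largest absolute entries of the columns, which is $2^kQ\le\Delta$.

For $a\in\mathcal A_C$, the point $(x,y)=(2a,0)$ lies in the watermelon. It is a seed, because $(1,a)$ is a lower level solution of value 1.

Let $a,a'\in\mathcal A_C$ be distinct, and let $v$ be $a'-a$ divided by the greatest common divisor of its entries. The integer vector $x=2a+v$ lies on the segment from $2a$ to $2a'$. Its entries sum to $2C$, and at least one of them is odd. Consider any lower level solution at $x$. If $y_0=1$, then
$$\sum_{i=1}^ky_i\le\sum_{i=1}^k\lfloor x_i/2\rfloor\le C-1 ,$$
so its value is at most 0. If $y_0\le0$, then $y_i\le2^{i-1}Qy_0$, so its value is at most $((2^k-1)Q-C+1)y_0$. This is also at most 0, since $C\le(2^k-1)Q$. Hence $(x,0)$ is bilevel feasible. No scoop contains two of our seeds, and the scoop number is at least $|\mathcal A_C|$.

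To count $\mathcal A$, choose integers $0\le\nu_i\le2^{i-1}Q/k$, and set $a_1=Q-\nu_1$ and $a_i=2a_{i-1}-\nu_i$. Then
$$a_i/2^{i-1}=Q-\sum_{j\le i}\nu_j/2^{j-1}\ge0 ,$$
so $a\in\mathcal A$. Different choices give different vectors, and thus $|\mathcal A|\ge(Q/k)^k2^{k(k-1)/2}$. The sum $\sum_ia_i$ takes at most $2^kQ$ values. Using $Q\ge\Delta/2^{k+1}$, we get
$$\log|\mathcal A_C|\ge(k-1)(L-k-1)+\frac{k(k-3)}2-k\log k .$$
This is at least (7.5), because $\log3>3/2$. ∎

For $\Delta=2^k$, all entries of $B$ in Example 3 have absolute value at most 2, yet $2^{m^2/8-O(m\log m)}$ scoops are needed.

### 7.3. The worst-case scoop number

**Theorem 7.3.** *The following statements hold for lower level matrices of full column rank.*

*(a) $\kappa(m,1)=1$ for all $m\ge1$.*

*(b) For all $\Delta\ge2$ and $m\ge57$, we have $\log\kappa(m,\Delta)=\Theta(m+L\min\{m,L\})$, with absolute constants.*

*(c) If $\Delta\to\infty$ and $2L+1\le m=o(L^2)$, then $\log\kappa(m,\Delta)=(\frac12+o(1))L^2$.*

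*Proof.* Part (a) follows from Lemma 3.1, since the lower level $\max\{y:y\le0\}$ has seeds.

For the upper bound in (b), the first term of the minimum in (6.1) gives
$$\log K\le m\log13+2L+rL+r\log(2n^2),\qquad r\le\min\{m,L\}.$$
If $n\le\Delta$, the last term is at most $3rL$. Otherwise $r\le L<\log n$, and the last term is $O(\log^2m)$. In both cases $\log K=O(m+L\min\{m,L\})$.

For the lower bound in (b), Lemma 7.1 gives
$$\log\kappa(m,\Delta)\ge2\lfloor(m-1)/56\rfloor=\Omega(m).$$
This suffices if $L<64$. If $L\ge64$, apply Lemma 7.2 with $k=\min\{\lfloor L\rfloor,\lfloor(m-1)/2\rfloor\}$. Then $k\ge4$ and $k\ge\min\{m,L\}/3$, and (7.5) is at least
$$k\big(3L/4-L/2-\log(3L)\big)\ge kL/8 .$$
The larger of the two lower bounds is at least half their sum.

For (c), the second term of the minimum in (6.1) gives $\log K\le L^2/2+O(m+L\log m)$. Lemma 7.2 with $k=\lfloor L\rfloor$ gives $\log\kappa(m,\Delta)\ge L^2/2-O(L\log L)$. Both error terms are $o(L^2)$. ∎

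An algorithm need not remove every seed in order to solve one instance. The next result shows that, in the worst case, this does not help an algorithm that uses lower level scoops.

**Corollary 7.4.** *For all $\Delta\ge2$ and $m\ge57$, there is an infeasible instance with these parameters, of encoding length polynomial in $m$ and $L$, whose watermelon has the following property. Its integer points cannot be covered by fewer than $2^{\Omega(m+L\min\{m,L\})}$ lower level scoops.*

*Proof.* Take the example that gives the larger bound in the proof of Theorem 7.3(b). Add integer upper level variables $a$ and the upper level constraints $x=2a$ and $y=0$. In Example 2, also require $a\ge0$ and $\sum_ia_{hi}=1$ for every $h$. In Example 3, require $a\in\mathcal A_C$. The integer points of the new watermelon are exactly the seeds used in Lemma 7.1 or Lemma 7.2, so the instance is infeasible.

Membership in a lower level scoop does not depend on $a$. Such a scoop must also avoid the intermediate points found in those proofs, because they satisfy (1.3). The same counts therefore apply. ∎

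Corollary 7.4 holds even if the relaxation is solved exactly and each scoop is chosen with unlimited computation. Among algorithms that discard seeds only through lower level scoops, the algorithm of section 5 thus removes an optimal number of scoops in the worst case, up to a constant factor in the exponent.

## 8. Comparison with previous scoops

Previous algorithms use the sets $\mathcal C(t)=\{(x,y):s(x,y)\ge t\}$ of [20], or the improving solution sets
$$\mathcal D(\hat y)=\{(x,y):Ax+B\hat y\le b;\ d^\top y\le d^\top\hat y-1\},\qquad\hat y\in\mathbb Z^n,$$
that underlie [21]. The usual enlargements of these sets for intersection cuts [12] have the same integer points in their interiors. By (4.9), at most $(4n\Delta)^n$ scoops $\mathcal C(t)$ cover all seeds. The next lemma shows that no refinement of that estimate can make these families competitive with (6.1).

**Lemma 8.1.** *Example 1 has $m=2k$, maximal minors in $\{0,\pm\Delta\}$, $r\le1$, and scoop number 1. Every cover of its seeds by scoops of the forms $\mathcal C(t)$ and $\mathcal D(\hat y)$ has at least $(\Delta+1)^{m/2}$ members.*

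*Proof.* Dividing the column of $y_0$ by $\Delta$ gives a totally unimodular matrix of full column rank. Hence the maximal minors lie in $\{0,\pm\Delta\}$, and $\Lambda_J=\Delta\mathbb Z\times\mathbb Z^k$ for every basis. Thus $r\le1$.

Let $s_i$ and $s_i'$ be the slacks of the two constraints with index $i$. An improving direction exists exactly when $s_i+s_i'\ge\Delta$ for all $i$. These inequalities define a single scoop that contains all seeds.

Now consider the $(\Delta+1)^k$ seeds listed in Example 1. Their improving solutions are unique and distinct, so each set $\mathcal D(\hat y)$ contains at most one of them. If $\mathcal C(t)$ contains two, then it contains their coordinatewise minimum. That point has $y=0$ and $x_i+x_i'<\Delta$ for some $i$, so it is bilevel feasible. In that case $\mathcal C(t)$ is not a scoop. ∎

On this lower level, the sliding scoop algorithm removes at most $2^{O(m)}\Delta^3$ scoops. By Theorem 6.2, the same bound holds whenever all groups $\mathbb Z^n/\Lambda_J$ are cyclic. Table 1 summarizes the comparison.

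**Table 1.** *Worst-case number of scoops needed to cover all seeds, for $\Delta\ge2$ and $m\ge57$.*

| Scoops allowed | Lower bound | Upper bound |
|---|---|---|
| $\mathcal C(t)$ and $\mathcal D(\hat y)$ | $(\Delta+1)^{\lfloor m/2\rfloor}$ | $(4m\Delta)^m$ |
| Sliding scoops | $2^{\Omega(m+L\min\{m,L\})}$ | $2^{O(m+L\min\{m,L\})}$ |
| All convex scoops | $2^{\Omega(m+L\min\{m,L\})}$ | $2^{O(m+L\min\{m,L\})}$ |

## 9. Conclusions

We have determined the order of the logarithm of the worst-case scoop number in terms of $m$ and $\Delta$, and its leading constant in the range $2\log\Delta+1\le m=o(\log^2\Delta)$. The ideal scoop sought in [20] always exists when $\Delta=1$, while exponentially many scoops can be necessary when $\Delta=2$. Allowing the improving direction to depend affinely on the slack is enough to match the worst-case performance of arbitrary convex sets, up to a constant factor in the exponent.

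Our results do not bound the size of the branch-and-bound tree that solves the relaxations, and we have not tested sliding scoops computationally. It would be interesting to know whether that tree can obey a bound like (6.1). Two further questions are the exact exponential growth rate of $\kappa(m,2)$ and the worst-case scoop number when the lower level has many more constraints than variables.

## References

[1] I. Aliev, G. Averkov, W. Jones, and T. Oertel, *Optimal proximity bound and product function estimates in integer linear programming*, preprint, arXiv:2606.13579, 2026.

[2] S. Artmann, R. Weismantel, and R. Zenklusen, *A strongly polynomial algorithm for bimodular integer linear programming*, in Proceedings of STOC, 2017, pp. 1206–1219.

[3] E. Bach, F. Eisenbrand, T. Rothvoss, and R. Weismantel, *Forall-exist statements in pseudopolynomial time*, preprint, arXiv:2311.07214, 2023.

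[4] A. Basu, C. T. Ryan, and S. Sankaranarayanan, *Mixed-integer bilevel representability*, preprint, arXiv:1808.03865, 2018.

[5] F. Battista and T. K. Ralphs, *Improving directions in mixed integer bilevel linear optimization*, preprint, arXiv:2511.03566, 2025.

[6] J. Cibulka, M. Korbelář, J. Kynčl, V. Mészáros, R. Stolař, and P. Valtr, *On three measures of non-convexity*, preprint, arXiv:1410.0407, 2014.

[7] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program., 34 (1986), pp. 251–264.

[8] J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, and A. Polak, *Parameterized algorithms for block-structured integer programs with large entries*, in Proceedings of SODA, 2024, pp. 740–751.

[9] J. A. De Loera, R. Hemmecke, and J. Lee, *On augmentation algorithms for linear and integer-linear programming: From Edmonds–Karp to Bland and beyond*, SIAM J. Optim., 25 (2015), pp. 2494–2511.

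[10] F. Eisenbrand and T. Rothvoss, *A parameterized linear formulation of the integer hull*, preprint, arXiv:2501.02347, 2025.

[11] F. Eisenbrand and G. Shmonin, *Parametric integer programming in fixed dimension*, Math. Oper. Res., 33 (2008), pp. 839–850.

[12] M. Fischetti, I. Ljubić, M. Monaci, and M. Sinnl, *A new general-purpose algorithm for mixed-integer bilevel linear programs*, Oper. Res., 65 (2017), pp. 1615–1637.

[13] R. E. Gomory, *On the relation between integer and noninteger solutions to linear programs*, Proc. Natl. Acad. Sci. USA, 53 (1965), pp. 260–265.

[14] J. E. Graver, *On the foundations of linear and integer linear programming I*, Math. Program., 9 (1975), pp. 207–226.

[15] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Math. Program., 154 (2015), pp. 407–425.

[16] J. Paat, M. Schlöter, and R. Weismantel, *The integrality number of an integer program*, preprint, arXiv:1904.06874, 2019.

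[17] N. Sugishita and M. Carvalho, *On the computational complexity of bilevel integer linear programming*, preprint, arXiv:2607.15369, 2026.

[18] S. Tahernejad and T. K. Ralphs, *Valid inequalities for mixed integer bilevel linear optimization problems*, preprint, arXiv:2510.02998, 2025.

[19] J. D. Vaaler, *A geometric inequality with applications to linear forms*, Pacific J. Math., 83 (1979), pp. 543–553.

[20] L. Wang and P. Xu, *The watermelon algorithm for the bilevel integer linear programming problem*, SIAM J. Optim., 27 (2017), pp. 1403–1430.

[21] P. Xu and L. Wang, *An exact algorithm for the bilevel mixed integer linear programming problem under three simplifying assumptions*, Comput. Oper. Res., 41 (2014), pp. 309–318.
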